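# ON MISLABELED SAMPLES: A COMPARISON THEOREM, EXACT RELATIVE EFFICIENCIES, AND CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Samples are drawn from several populations, but the population of each observation is recorded with error. The largest possible effect of these errors on the sample size needed to test homogeneity is determined exactly as the level tends to 0. The worst case is taken over all sample spaces and all sets of alternatives, which may change with the level.

For two equally likely populations whose labels are interchanged with probability $\epsilon$, the least relative efficiency at any fixed power is $1-h(\epsilon)$, the Shannon capacity of the labeling channel. This remains true if only an upper bound on $\epsilon$ is known. When the two error probabilities tend to 0 together, the capacity is replaced by a Chernoff information. At fixed power, a formula is obtained for any number of populations and any matrix of labeling errors.

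Finally, it is shown that in every two-alternative classification problem, unknown mislabeling rates of at most $\epsilon$ can be offset by multiplying the total sample size by $O((1-2\epsilon)^{-2})$. The sample to be classified need only grow by a factor independent of $\epsilon$.

## Introduction

A. J. Kinderman [10] asked when a population can be matched with one of several unknown populations by sampling, and how many observations different procedures require. He treated the first question for arbitrary sets of alternatives. For the second he turned to special models, and found, for instance, that a classification rule for normal means has efficiency $8/9$ relative to a two-sample test as both error probabilities tend to 0.

This division has largely persisted. The existence of tests is now characterized in great generality (M. Larsson, J. Ruf and A. Ramdas [14]; Ramdas [18]), while sample sizes have been found one family at a time (P. Gerber and Y. Polyanskiy [8]; Gerber, Y. Han and Polyanskiy [7]). We show that one basic question of efficiency can be answered exactly with no model at all. The question is how many more observations are needed when some are attributed to the wrong population.

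I. Bross [3] studied such errors in $2\times2$ tables. For the usual tests, the Pitman efficiency is the squared correlation between the true and recorded labels (S. Lagakos [13]), which is $(1-2\epsilon)^2$ in the symmetric case. For the classification of a single observation, P. Lachenbruch [12] considered normal populations, D. Angluin and P. Laird [2] finite classes of rules, and T. Cannings, Y. Fan and R. Samworth [4] several standard classifiers. C. Scott, G. Blanchard and G. Handy [19] obtained consistency with unknown rates. M. Hopkins, D. Kane, S. Lovett and G. Mahajan [9] gave a general reduction for learning which selects among all labelings of a sample. To our knowledge, no published result bounds the cost for arbitrary two-sample problems by any factor depending only on $\epsilon$.

Our principal results are Theorems 2.1 and 2.2. Let $n$ and $N$ be the least numbers of correctly labeled and of mislabeled observations giving level $\alpha$ and power $1-\beta$ on a set $\Omega$ of alternatives. Let $h$ be the binary entropy in bits. In the symmetric case,

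$$\lim_{\alpha\to0}\ \inf_\Omega\frac nN=\begin{cases}1-h(\epsilon)&\text{if $\beta$ is fixed},\\[4pt] 1-h\!\left(\dfrac{\log(2-2\epsilon)}{\log((1-\epsilon)/\epsilon)}\right)&\text{if }\beta=\alpha .\end{cases}$$

The second line is Kinderman's criterion. At $\epsilon=0.1$ the two values are $0.531$ and $0.162$, against the Pitman value $0.64$. The first is always at least $0.72(1-2\epsilon)^2$. Chapter III treats unknown rates, and Chapter IV treats classification.

The content lies in the order of the limit and the infimum. In a high-dimensional problem $n$ can exceed $\log(1/\alpha)$ by any factor, so large deviation estimates with a remainder growing with $n$ are of no use. Chapter I supplies a comparison with no such remainder.

Several ideas are borrowed. The closest antecedent of Chapter I is the comparison of the images of a set under two channels by J. Körner and K. Marton [11] (see also [5]), which has a remainder $o(N)$. For related bounds, J. Liu, R. van Handel and S. Verdú [15] obtain remainders of order $\sqrt N$. We use the telescoping identity of that theory, together with the penalized change of measure of H. Tyagi and S. Watanabe [20]. Inequality (2.3) is a form of C. Nair's comparison of symmetric and erasure channels [17]. Lemma 3.1 adapts a device of A. Montanari [16], and Lemma 4.1 uses the forward and reverse martingale method of I. Aden-Ali et al. [1].

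# CHAPTER I
# Comparison of Labeling Schemes

## 1.1 Introduction and Summary.

We show that an inequality between the divergences produced by two labeling schemes on one observation yields a comparison of tests at every sample size (Theorem 1.1). The constants depend neither on the sample size nor on the sample space.

## 1.2 Definitions and Notations.

Populations $\pi_1,\dots,\pi_k$ have distributions $\mathbf F=(F_1,\dots,F_k)$ on an arbitrary measurable space $\mathcal X$, and known positive weights $q=(q_1,\dots,q_k)$. A unit has a true label $Y$ with distribution $q$ and a measurement $X$ with distribution $F_Y$. Thus $X$ has marginal distribution $\bar F=\sum q_iF_i$.

A *scheme* $V$ is a stochastic matrix from $\{1,\dots,k\}$ to a finite set; outputs which never occur are deleted. Given $(X,Y)$, the recorded label $A$ has distribution $V(\cdot|Y)$. We write $I$ for the scheme $A=Y$. For any $V$, the scheme $V_\lambda$ shows the output of $V$ with probability $\lambda$, and otherwise shows a blank.

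A *$(V,N)$-test* is a measurable $[0,1]$-valued function $\varphi$ of $N$ independent copies of $(X,A)$. Let $\alpha_\varphi(F)$ be its rejection probability when $F_1=\dots=F_k=F$. It has *level* $\alpha$ if $\alpha_\varphi(F)\le\alpha$ for all $F$. Let $\beta_\varphi(\mathbf F)$ be its acceptance probability under $\mathbf F$.

The *conditional size* $\bar\varphi(x)$ is the mean of $\varphi$ when the measurements are fixed at $x$ and the labels are drawn independently from $qV$. Note that $E_{\mathbf F}\,\bar\varphi=\alpha_\varphi(\bar F)$.

$D$ denotes Kullback–Leibler divergence, in natural logarithms, and $d(u\|v)$ its value for two Bernoulli distributions. We use the chain rule, convexity, data processing, and

$$E_af\le D(a\|b)+\log E_be^f.\tag{1.1}$$

Put $d_V(p)=D(pV\|qV)$, so that $d_{V_\lambda}=\lambda d_V$. The divergence of a random sign with mean $g$ from a fair sign is

$$\ell(g)=\sum_{j\ge1}\frac{g^{2j}}{2j(2j-1)},\qquad \frac{g^2}2\le\ell(g)\le g^2\log2 .$$

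## 1.3 An Inequality for Divergences.

Let $V$ and $W$ be channels from an arbitrary set of inputs to two finite sets, on which strictly positive reference distributions $\mu$ and $\nu$ are given. Input variables $Z$ always take finitely many values. Write

$$D(A\|\mu)=D(P_A\|\mu),\qquad D(A|Z\,\|V)=E\,D\big(P_{A|Z}\,\|\,V(\cdot|Z)\big).$$

**Definition 1.1.** Let $t\ge\kappa\ge1$ and $s>0$. We say $V$ *dominates* $W$ with constants $(\kappa,s,t)$ if, for every triple $(Z,A,B)$,

$$\kappa D(B\|\nu)\le D(A\|\mu)+sD(A|Z\,\|V)+tD(B|Z\,\|W).\tag{1.2}$$

**Lemma 1.1.** If $V$ dominates $W$, then $V^N$ dominates $W^N$, relative to $\mu^N$ and $\nu^N$, with the same constants.

**Proof:** Only the laws of $(Z,A)$ and $(Z,B)$ enter (1.2), so we may take the vectors $A$ and $B$ independent given $Z$. Let $T_i$ be the divergence of $(B_{\le i},A_{>i})$ from $\nu^i\times\mu^{N-i}$. Put $U_i=(B_{<i},A_{>i})$ and

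$$a_i=E\,D(P_{A_i|U_i}\|\mu),\qquad b_i=E\,D(P_{B_i|U_i}\|\nu).$$

By the chain rule, $T_i-T_{i-1}=b_i-a_i$. By convexity, $\sum b_i\ge\sum E\,D(P_{B_i|B_{<i}}\|\nu)=T_N$. Hence

$$\kappa T_N-T_0\le\sum_i(\kappa b_i-a_i).$$

Applying (1.2) conditionally on $U_i$ bounds the $i$th term by

$$sE\,D\big(P_{A_i|Z_i,U_i}\|V(\cdot|Z_i)\big)+tE\,D\big(P_{B_i|Z_i,U_i}\|W(\cdot|Z_i)\big).$$

Conditioning on all of $Z$ can only increase these divergences, and it turns the two conditional laws into $P_{A_i|Z,A_{>i}}$ and $P_{B_i|Z,B_{<i}}$. By the chain rule, the sums over $i$ are then $D(A|Z\,\|V^N)$ and $D(B|Z\,\|W^N)$. □

**Lemma 1.2.** Let $Z$ have distribution $p$. Then

$$D(A\|\mu)\le\chi^2(pV\|\mu)+2D(A|Z\,\|V).\tag{1.3}$$

If $V(\cdot|z)\le M\mu$ for all $z$, and $0<\theta<1$, then

$$D(A\|\mu)\le(1+\theta)M^{\theta}D(pV\|\mu)+(\theta^{-1}+1)D(A|Z\,\|V),\tag{1.4}$$

$$D(A\|\mu)\ge(1-\theta)M^{-\theta}D(pV\|\mu)-(\theta^{-1}-1)D(A|Z\,\|V).\tag{1.5}$$

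**Proof:** Put $a=P_A$ and $b=pV$. Then $D(a\|b)\le D(A|Z\,\|V)$, which we may suppose finite. Let $R_\theta=\theta^{-1}\log E_b(b/\mu)^\theta$. Since $D(a\|\mu)=D(a\|b)+E_a\log(b/\mu)$, inequality (1.1) with $f=\pm\theta\log(b/\mu)$ gives

$$R_{-\theta}-(\theta^{-1}-1)D(a\|b)\le D(a\|\mu)\le R_\theta+(\theta^{-1}+1)D(a\|b).$$

The upper bound also holds at $\theta=1$, where $R_1\le\chi^2(b\|\mu)$. This proves (1.3).

Now let $f_\theta(x)=[x^{1+\theta}-1-(1+\theta)(x-1)]/\theta$ and $f_0(x)=x\log x-x+1$. From $\log u\le u-1$ we get $R_\theta\le E_\mu f_\theta(b/\mu)$ and $R_{-\theta}\ge E_\mu f_{-\theta}(b/\mu)$. Each of these functions vanishes with its derivative at 1, and $f_\theta''(x)=(1+\theta)x^{\theta}f_0''(x)$. Thus on $[0,M]$,

$$f_\theta\le(1+\theta)M^\theta f_0,\qquad f_{-\theta}\ge(1-\theta)M^{-\theta}f_0 .$$

Since $E_\mu f_0(b/\mu)=D(b\|\mu)$, the lemma follows. □

**Corollary.** Suppose $V\le M\mu$, $W\le M\nu$, and $D(pV\|\mu)\ge(1+\gamma)D(pW\|\nu)$ for all $p$, where $\gamma>0$. Then $V$ dominates $W$ with $\kappa>1$ and with constants depending only on $M$ and $\gamma$.

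**Proof:** Choose $\theta$ so small that $\kappa=(1+\gamma)(1-\theta)M^{-2\theta}/(1+\theta)>1$. Apply (1.5) to $V$ and (1.4) to $W$. □

## 1.4 A Comparison Theorem.

We write $W^N(f|z)$ for the mean of $f$ under $W^N(\cdot|z)$. The constant $c$ below will be 0 until Chapter III.

**Lemma 1.3.** Suppose (1.2) holds for $V^N$ and $W^N$, with $\kappa>1$ and with $c$ added to its right side, whenever $Z$ takes values in a set $\mathcal S$. Let $0<\tau<1$, and let $f$ be a test on the outputs of $W^N$ with $\nu^Nf=a$. Then there is a test $\tilde f$ on the outputs of $V^N$ such that $\mu^N\tilde f\le a$ and

$$V^N(1-\tilde f|z)\le b:=(e^c\tau^{-t}a^{\kappa-1})^{1/s}$$

for all $z\in\mathcal S$ with $W^N(f|z)>\tau$. The map $f\mapsto\tilde f$ can be chosen measurable.

**Proof:** We may assume that such $z$ exist, so that $a>0$. Let $p$ be a prior on finitely many of them, and put

$$Q=pV^N,\qquad \rho=\sum(\mu^N)^{1/(1+s)}Q^{s/(1+s)}.$$

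Draw $A$ with probabilities proportional to the terms of this sum. Given $A$, draw $Z$ from the posterior distribution determined by $p$ and $V^N$. The divergence of $(Z,A)$ from $p\otimes V^N$ is $D(A\|Q)$, so $D(A|Z\,\|V^N)\le D(A\|Q)$. Therefore

$$D(A\|\mu^N)+sD(A|Z\,\|V^N)\le-(1+s)\log\rho .$$

Given $Z$, draw $B$ with probabilities proportional to $f\,W^N(\cdot|Z)$. Then

$$D(B|Z\,\|W^N)\le E\log f(B)-\log\tau,\qquad D(B\|\nu^N)\ge E\log f(B)-\log a,$$

the second by (1.1). Since $t\ge\kappa$ and $\log f\le0$, the hypothesis yields

$$\rho^{1+s}\le e^c\tau^{-t}a^\kappa=ab^s .$$

Consider the test which rejects when $Q>(b/a)\mu^N$. Its size is at most $(a/b)^{s/(1+s)}\rho\le a$. Its acceptance probability under $Q$ is at most $(b/a)^{1/(1+s)}\rho\le b$.

The tests of size at most $a$ form a compact convex set. As $p$ was arbitrary, the minimax theorem gives one test serving any finite set of inputs, and compactness gives one serving all of them.

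Finally, the pairs $(f,\tilde f)$ satisfying the conclusion form a compact set with nonempty convex sections. The element of least Euclidean norm in each section is a Borel selection. □

**Theorem 1.1.** Suppose two schemes satisfy $d_V\ge(1+\gamma)d_W$ with $\gamma>0$, and let $0<\tau<1$. For every $(W,N)$-test $\varphi$ there is a $(V,N)$-test $\psi$ with $\bar\psi\le\bar\varphi$ and

$$\beta_\psi(\mathbf F)\le\frac{\beta_\varphi(\mathbf F)}{1-\tau}+C\,\alpha_\varphi(\bar F)^r\qquad\text{for all }\mathbf F .$$

Here $r>0$ depends only on $\gamma$ and $\min q_i$, and $C$ only on these and $\tau$.

**Proof:** Take $\mu=qV$, $\nu=qW$ and $M=1/\min q_i$. By the Corollary and Lemma 1.1, we may apply Lemma 1.3 to $f_x=\varphi(x,\cdot)$ for each $x\in\mathcal X^N$. Put $\psi(x,\cdot)=\tilde f_x$.

By Markov's inequality, $W^N(f_X|Y)\le\tau$ has probability at most $\beta_\varphi/(1-\tau)$. Off this event, the conditional probability given $(X,Y)$ that $\psi$ accepts is at most $\tau^{-t/s}\bar\varphi(X)^r$, where $r=\min\{1,(\kappa-1)/s\}$. Jensen's inequality completes the proof. □

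# CHAPTER II
# Asymptotic Relative Efficiency of Mislabeled Samples

## 2.1 Introduction and Summary.

For a set $\Omega$ of alternatives $\mathbf F$, let $n_V(\Omega;\alpha,\beta)$ be the least $N$ for which some $(V,N)$-test of level $\alpha$ has $\beta_\varphi\le\beta$ on $\Omega$. Define

$$e_V(\alpha,\beta)=\inf\frac{n_I(\Omega;\alpha,\beta)}{n_V(\Omega;\alpha,\beta)},$$

the infimum being over all $\mathcal X$ and $\Omega$ for which the numerator is finite. We compute its limit for fixed $\beta$ in Section 2.3, and for $\beta=\alpha^r$ in Section 2.4.

With $M=1/\min q_i$ we have $F_i\le M\bar F$. Hence an $(I,n)$-test of level $\alpha$ has power at most $M^n\alpha$, and $n_I\to\infty$ uniformly in $\Omega$ as $\alpha\to0$. To prove $\liminf e_V\ge\lambda$, it therefore suffices to show that $n_V\le\lceil n_I/\lambda\rceil$ for all $\Omega$ once $\alpha$ is small.

## 2.2 Conversion of a Test.

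The first lemma is a known consequence of Shearer's inequality (compare [6]).

**Lemma 2.1.** Let $U$ be the average of a $[0,1]$-valued kernel over all ordered $n$-tuples of distinct indices from $N$ independent, identically distributed variables. If $EU\le\beta<u$, then

$$P[U\ge u]\le\exp\{-(N/n)\,d(u\|\beta)\}.$$

**Proof:** Condition on $U\ge u$, and let $D_j$ be the divergence of the first $j$ variables from their original law. The conditional law is exchangeable, so the increments $D_j-D_{j-1}$ are nondecreasing by convexity. Thus

$$D_n\le(n/N)D_N=-(n/N)\log P[U\ge u].$$

The kernel has conditional mean at least $u$, so $D_n\ge d(u\|\beta)$. □

**Lemma 2.2.** Let $0<\lambda,\tau<1$, and suppose $V$ dominates $I_\lambda$, relative to $qV$ and $qI_\lambda$, with $\kappa>1$. Let $\varphi$ be an $(I,n)$-test of level $\alpha$, and let $N=\lceil n/\lambda\rceil$. There is a $(V,N)$-test $\psi$ of level $\alpha$ such that $\beta_\varphi(\mathbf F)\le\beta<1-\tau$ implies

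$$\beta_\psi(\mathbf F)\le\exp\{-d(1-\tau\|\beta)/\lambda\}+(2/\tau)^{t/s}\,E_{\mathbf F}\,\bar U^{(\kappa-1)/s}.\tag{2.1}$$

Here $\bar U$ is the average of $\bar\varphi$ over the ordered $n$-tuples from the $N$ units, so that $E_{\mathbf F}\bar U\le\alpha$.

**Proof:** Let $U(x,y)$ be the corresponding average of $\varphi$. For an output of $I_\lambda^N$, let $f_x$ be the average of $\varphi$ over the ordered $n$-tuples of units whose labels are not blank. Put $f_x=0$ if there are fewer than $n$ such units.

Let $b_0$ be the probability that at least $n$ labels are shown. A binomial $(N,\lambda)$ variable has a median at least $\lfloor N\lambda\rfloor\ge n$, so $b_0\ge1/2$. By symmetry,

$$I_\lambda^N(f_x|y)=b_0U(x,y),\qquad \nu^Nf_x=b_0\bar U(x).$$

Apply Lemmas 1.1 and 1.3, with $\tau/2$ in place of $\tau$, and put $\psi(x,\cdot)=\tilde f_x$. Then $\bar\psi\le\bar U$, so $\psi$ has level $\alpha$. The event $U>\tau$ contributes at most the second term of (2.1). Lemma 2.1, applied to $1-U$, bounds the probability of its complement by the first. □

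## 2.3 Fixed Power.

**Theorem 2.1.** For every scheme $V$ and every $0<\beta<1$,

$$\lim_{\alpha\to0}e_V(\alpha,\beta)=c(V):=\inf_{p\ne q}\frac{D(pV\|qV)}{D(p\|q)} .$$

For $k=2$,

$$c(V)=\min_{i=1,2}\frac{D(V(\cdot|i)\,\|\,qV)}{\log(1/q_i)}.\tag{2.2}$$

**Proof:** a) Let $0<\lambda<c(V)$. Then $\lambda<1$ by data processing, and $V$ dominates $I_\lambda$ with $\kappa>1$ by the Corollary to Lemma 1.2.

As $\tau\to0$, the first term of (2.1) tends to $\beta^{1/\lambda}<\beta$. Fix $\tau$ so that this term is less than $\beta$. By Jensen's inequality the second term tends to 0 with $\alpha$, uniformly in $\varphi$ and $\mathbf F$. Hence $\liminf e_V\ge\lambda$.

b) Fix $p\ne q$ and a small $\xi>0$. Let $\Omega$ consist of the single alternative under which $X\in\{0,1\}$ equals 1 with probability $\xi$, and $Y$ has distribution $p$ given $X=1$ and $(q-\xi p)/(1-\xi)$ given $X=0$. The mutual information of $X$ and $A$ is

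$$J_V=\xi\,d_V(p)+O(\xi^2).$$

The test rejecting when $\prod P(Y_i|X_i)/q_{Y_i}\ge1/\alpha$ has level $\alpha$ by Markov's inequality. The law of large numbers then gives $n_I\le(1+o(1))\log(1/\alpha)/J_I$.

Stein's lemma [5] states that size $\alpha$ under a distribution $Q$ and fixed power under $P$ require $(1+o(1))\log(1/\alpha)/D(P\|Q)$ observations. Applied to the null distribution $\bar F\times qV$, it gives $n_V\ge(1-o(1))\log(1/\alpha)/J_V$. Thus $\limsup e_V\le J_V/J_I$. Let $\xi\to0$ and minimize over $p$.

c) For $k=2$, identify $p$ with its first coordinate. Let $c_0$ be the right side of (2.2), and put $f=d_V-c_0d_I$. Then $f(0),f(1)\ge0$ and $f(q_1)=f'(q_1)=0$. We must show that $f\ge0$. Writing $a_v=V(v|1)$, $b_v=V(v|2)$ and $m_v=pa_v+(1-p)b_v$, we find

$$p(1-p)f''(p)=\sum_v\Big(a_v+b_v-m_v-\frac{a_vb_v}{m_v}\Big)-c_0 .$$

This is concave in $p$, so $\{f''\ge0\}$ is an interval. It contains $q_1$, since otherwise $f$ would be strictly concave from $q_1$ to an endpoint, and negative at that endpoint. Hence $f\ge0$ on this interval. On each remaining piece $f$ is concave with nonnegative end values. □

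From now on $k=2$, the labels are $\pm1$, and $q=(\frac12,\frac12)$. For $0<\epsilon<\frac12$, let $S$ be the scheme which reverses the label with probability $\epsilon$. Then (2.2) gives

$$c(S)=1-h(\epsilon).$$

Equivalently,

$$\ell(wg)\ge\ell(w)\ell(g)/\log2\qquad(0\le w,g\le1).\tag{2.3}$$

**Remark.** We also have $\ell(wg)\le w^2\ell(g)$. Theorem 1.1 therefore places $S$, at small levels and in every problem, between $I_\lambda$ and $I_{\lambda'}$ for any $\lambda<1-h(\epsilon)$ and $\lambda'>(1-2\epsilon)^2$. These two bounds differ by a factor of at most $2\log2$.

## 2.4 Both Errors Small.

The ratio $d(u\|\epsilon)/d(u\|\frac12)$ increases continuously from 0 to $\infty$ on $(\epsilon,\frac12)$. Let $u_r$ be the point at which it equals $r$, and put

$$c_r=1-h(u_r)=d(u_r\|\tfrac12)/\log2 .$$

**Lemma 2.3.** If $r>0$ and $0<\lambda<c_r$, then $S$ dominates $I_\lambda$ with constants satisfying $(\kappa-1)/s=r$.

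**Proof:** The convex functions $d(u\|\frac12)$ and $d(u\|\epsilon)$ have derivatives of opposite signs at $u_r$. We can therefore choose $s>0$ so that $u_r$ minimizes $d(u\|\frac12)+s\,d(u\|\epsilon)$. With $\kappa=1+sr$, the minimum is $\kappa c_r\log2$. We claim that for any signs $(Y,A)$ with $EY=g$,

$$\ell(EA)+sD(A|Y\,\|S)\ge\kappa c_r\,\ell(g).\tag{2.4}$$

We may assume $g>0$. Let $\epsilon_y=P[A\ne Y|Y=y]$ and $\Delta=E|\epsilon_Y-\epsilon|$, and put $u=\min\{\epsilon+\Delta/g,\frac12\}$. Since $EA\ge g(1-2\epsilon)-2\Delta$, inequality (2.3) gives

$$\ell(EA)\ge\ell(g(1-2u))\ge d(u\|\tfrac12)\,\ell(g)/\log2 .$$

Let $J(x)=d(\epsilon+x\|\epsilon)$, so that $J''(x)=[(\epsilon+x)(1-\epsilon-x)]^{-1}$. Comparing second derivatives shows that $J(-x)\ge J(x)$ for $0\le x\le\epsilon$. Also $J''$ decreases on $[0,\frac12-\epsilon]$, so $J(gx)\ge g^2J(x)$ there. By these facts and Jensen's inequality,

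$$D(A|Y\,\|S)\ge J(\Delta)\ge J(g(u-\epsilon))\ge g^2d(u\|\epsilon)\ge d(u\|\epsilon)\,\ell(g)/\log2 .$$

The last two displays prove (2.4).

Now choose $\theta$ with $(1+\theta)2^\theta\lambda\le c_r$. By (1.4),

$$D(B\|\nu)\le c_r\ell(g)+(\theta^{-1}+1)D(B|Y\,\|I_\lambda).$$

Together with (2.4), this is (1.2) with $t=\kappa(\theta^{-1}+1)$. □

**Theorem 2.2.** For $0<r\le1$,

$$\lim_{\alpha\to0}e_S(\alpha,\alpha^r)=1-h(u_r).$$

**Proof:** a) Let $0<\lambda<c_r$. Choose $r'>r$ with $\lambda<c_{r'}$, and choose small $\delta,\tau>0$ with $(r-\delta)(1-\tau)>\lambda r$.

Let $\varphi$ be an $(I,n)$-test of level $\alpha$ with $\beta_\varphi\le\alpha^r$ on $\Omega$. Replace $\varphi$ by 0 wherever $\bar\varphi>\alpha^\delta$. This event has probability at most $\alpha^{1-\delta}$, so now $\beta_\varphi\le2\alpha^{r-\delta}$ on $\Omega$.

Apply Lemma 2.2 with the constants given by Lemma 2.3 for $r'$. The first term of (2.1) is $O(\alpha^{(r-\delta)(1-\tau)/\lambda})$. For the second, $\bar U\le\alpha^\delta$ and Jensen's inequality give

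$$E\bar U^{r'}\le\alpha^{\delta(r'-r)}E\bar U^r\le\alpha^{\delta(r'-r)}\alpha^r .$$

Both terms are $o(\alpha^r)$, uniformly in $\Omega$ and $\varphi$. Hence $\liminf e_S\ge\lambda$.

b) Let $\Omega$ consist of the alternative $X=Y$. The test which rejects when every label equals its measurement shows that $n_I\le\lceil\log_2(1/\alpha)\rceil$.

Let $P_u$ be the law under which $X$ is a fair sign and, independently, $A\ne X$ with probability $u$. A test based on $N$ mislabeled units must have size at most $\alpha$ under $P_{1/2}$, and acceptance probability at most $\alpha^r$ under $P_\epsilon$. In particular $N\to\infty$ as $\alpha\to0$.

Under $P_{u_r}$, one of the two decisions has probability at least $\frac12$. The law of large numbers for the log likelihood ratios then gives

$$\alpha\ge e^{-Nd(u_r\|1/2)-o(N)}\quad\text{or}\quad\alpha^r\ge e^{-Nd(u_r\|\epsilon)-o(N)}.$$

Either inequality implies $N\ge(1-o(1))\log_2(1/\alpha)/c_r$. □

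For $r=1$, we have $u_1=\log(2-2\epsilon)/\log((1-\epsilon)/\epsilon)$. The constant $c_1$ is the Chernoff information, in bits, between Bernoulli distributions with parameters $\epsilon$ and $\frac12$.

## 2.5 A Counterexample.

One might suppose that mislabeling costs only a constant factor for every hypothesis about the two populations. This is false. Let $X$ be a sign, and test the hypothesis $X=Y$ against the alternative that $X\ne Y$ with probability $1/n$, independently of $Y$. With correct labels, $O(n)$ units suffice for fixed error probabilities. Under $S$, we must distinguish Bernoulli parameters $\epsilon$ and $\epsilon+(1-2\epsilon)/n$, which requires a sample of order $n^2$.

# CHAPTER III
# Unknown Rates of Mislabeling

## 3.1 Introduction and Summary.

Let the two populations have distributions $G$ and $H$, with true labels $+$ and $-$. Suppose the available samples come from

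$$G'=(1-\epsilon_1)G+\epsilon_1H,\qquad H'=\epsilon_2G+(1-\epsilon_2)H,$$

where $\epsilon_1,\epsilon_2\ge0$ are unknown. A *contaminated unit* consists of a fair sign $A$ and a measurement drawn from $G'$ or $H'$ according to that sign. Put $\zeta=1-\epsilon_1-\epsilon_2$. If $\epsilon_1=\epsilon_2=\epsilon$, this is the scheme $S$.

Combining tests over a fine grid of rates would inflate the level by a factor growing with $N$. Lemma 3.1 avoids this.

## 3.2 A Rescaling Lemma.

Let $(z_1,\dots,z_N,\xi_1,\xi_2)$ be a random vector with finitely many values and coordinates in $[-1,1]$. Given this vector, we observe, independently for each $i$:

- with probability $u$, a sign with mean $z_i$;
- with probability $v/2$ for each $j=1,2$, a sign with mean $\xi_jz_i$;
- otherwise, a blank.

We are also told which case occurred. Call the whole observation $O$, and let $K(u,v)$ be its divergence from the law in which all the signs are independent and fair.

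**Lemma 3.1.** If $0<a<b<1$, then $K(0,a)\le K(b,0)+c$, where $c$ depends only on $a$ and $b$.

**Proof:** Choose $\gamma>0$ with $w_0=b-(1+\gamma)a>0$. There is a constant $C_\gamma$ such that

$$\ell(x+y)\le(1+\gamma)\ell(x)+C_\gamma y^2\qquad(|x|,|x+y|\le1).\tag{3.1}$$

Indeed, $\ell(x)/x^2$ is positive and uniformly continuous, so the first term suffices when $|y|\le\delta|x|$ for a suitable $\delta>0$. Otherwise $\ell(x+y)\le(1+1/\delta)^2y^2$.

Put $R(u,v)=\frac12\sum_jE\big(E[\xi_j|O]\big)^2$, which lies in $[0,1]$. Both $K$ and $R$ are averages over the pattern of cases, and hence polynomials in $(u,v)$. Their partial derivatives are obtained by summing, over $i$, the expected change when a blank at $i$ is replaced by a sign. Let $E_i$ and $\operatorname{Cov}_i$ refer to conditioning on all coordinates of $O$ except the $i$th. The chain rule gives

$$\partial_uK=\sum_iE\,\ell(E_iz_i),\qquad\partial_vK=\tfrac12\sum_{i,j}E\,\ell(E_i[\xi_jz_i]).$$

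Revealing a sign with mean $z_i$ increases the mean square of the posterior mean of $\xi_j$ by the expected conditional variance of the new posterior mean. A sign has variance at most 1, so the Cauchy–Schwarz inequality gives

$$\partial_uR\ge\tfrac12\sum_{i,j}E\operatorname{Cov}_i(\xi_j,z_i)^2 .$$

Now $E_i[\xi_jz_i]=E_i\xi_j\,E_iz_i+\operatorname{Cov}_i(\xi_j,z_i)$ and $|E_i\xi_j|\le1$. Thus (3.1) yields

$$\partial_vK\le(1+\gamma)\partial_uK+C_\gamma\partial_uR .$$

For $0\le w\le w_0$, integrate this along the segment $u=w+(1+\gamma)(a-v)$, $0\le v\le a$. Since $K$ is nondecreasing in $u$,

$$K(0,a)-K(b,0)\le C_\gamma\int_0^a\partial_uR\big(w+(1+\gamma)(a-v),\,v\big)\,dv .$$

Average over $w$, integrating in $w$ first. Because $0\le R\le1$, the result is at most $C_\gamma a/w_0$. □

## 3.3 Tests Which Do Not Use the Rates.

**Theorem 3.1.**

a) For fixed $\beta$, the limit of $e_S(\alpha,\beta)$ remains $1-h(\epsilon)$ if a single test is required to have power $1-\beta$ on $\Omega$ for all $\epsilon_1=\epsilon_2\le\epsilon$.

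b) There are absolute constants $C,r>0$ with the following property. Let $0<\eta\le1$, and let $\varphi$ be an $(I,n)$-test of level $\alpha$. Then there is a test $\psi$ of level $\alpha$, based on $N=\lceil400n/\eta^2\rceil$ contaminated units, such that

$$\beta_\psi(G,H)\le2\beta_\varphi(G,H)+C\alpha^r$$

for all $G,H$ and all rates with $\zeta\ge\eta$. If $\bar\varphi\le\alpha$ everywhere, then also $\bar\psi\le\alpha$.

**Proof:** The true label $Y$ of a contaminated unit has probabilities

$$q_+=(\zeta+2\epsilon_2)/2,\qquad q_-=(\zeta+2\epsilon_1)/2 .$$

Given $(X,Y)$, the recorded sign has mean $z=Y\zeta/(2q_Y)$. Call this channel $V$, with inputs $(Y,\epsilon_1,\epsilon_2)$ and the uniform reference distribution $\mu$. Let $\mathcal S$ consist of the input sequences whose rates are permitted and are the same in every coordinate.

In each part we shall choose a channel $W$, numbers $a<b<1$, and functions $\xi_1,\xi_2$ of the rates. The reference distribution of $W$ is $\nu=(\lambda/2,\lambda/2,1-\lambda)$ on $\{+,-,\text{blank}\}$. Let $T$ be the one-coordinate channel of Section 3.2 with $(u,v)=(0,a)$, and let $\mu_T$ be its output distribution with fair signs.

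We shall check that $T$ dominates $W$ with $\kappa>1$. Also, $V$ dominates $V_b$ by the Corollary to Lemma 1.2. Apply Lemma 1.1 to both relations, generating the outputs of $T^N$ and $V_b^N$ from $Z$ by those channels exactly. With Lemma 3.1, this gives, for $Z$ in $\mathcal S$,

$$\kappa D(B\|\nu^N)-tD(B|Z\,\|W^N)\le K(0,a)\le K(b,0)+c\le D(A\|\mu^N)+sD(A|Z\,\|V^N)+c .$$

Here $\kappa,t$ come from the first relation and $s$ from the second. Thus Lemma 1.3 applies, and it supplies one test for all permitted rates.

a) Let $\eta=1-2\epsilon$ and $0<\lambda<c(S)$. Choose $\lambda/c(S)<a<b<1$, $\xi_1=\xi_2=\eta/\zeta$, and $W=I_\lambda$. Then $\xi_jz=\eta Y$, so $T$ is equivalent to $S_a$. It dominates $W$ with $\kappa>1$ by (2.3) and the Corollary.

The proofs of Lemma 2.2 and of part a) of Theorem 2.1 now apply, with an extra constant factor $e^{c/s}$ in the second term of (2.1). The reverse bound follows from the case of a known rate.

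b) Take $a=\frac12$, $b=\frac34$, $\lambda=\eta^2/200$, $\xi_1=\eta q_-/\zeta$ and $\xi_2=\eta q_+/\zeta$. Let $W$ show $Y$ with probability $\lambda/(2q_Y)$, which is at most 1. Checking the two values of $Y$ gives

$$W(+|\cdot)=\frac\lambda2+\frac\lambda\eta\,\xi_1z,\qquad W(-|\cdot)=\frac\lambda2-\frac\lambda\eta\,\xi_2z .$$

For an input distribution $p$, put $\sigma=(E\xi_1z)^2+(E\xi_2z)^2$. Then

$$\chi^2(pW\|\nu)\le4\lambda\sigma/\eta^2=\sigma/50,\qquad D(pT\|\mu_T)\ge\sigma/8 .$$

Apply (1.3) to $W$, and (1.5) with $\theta=\frac12$ and $M=2$ to $T$. Since $2^{-3/2}/8>1/25$, we find that $T$ dominates $W$ with constants $(2,1,4)$.

Define $f_x$ as in Lemma 2.2, and obtain $\psi$ from Lemma 1.3 with $\tau=\frac12$. Again $\bar\psi\le\bar U$, which proves the assertions about size.

Unconditionally, $W$ shows each label with probability $\lambda$, and the units shown are independent, correctly labeled units with fair labels. Since $N\lambda\ge2n$, fewer than $n$ are shown with probability at most $e^{-n/4}$. The argument of Theorem 1.1 gives

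$$\beta_\psi\le2\beta_\varphi+2e^{-n/4}+C\alpha^r .$$

If $\alpha\ge2^{-n-1}$, then $e^{-n/4}\le(2\alpha)^{1/3}$, and the middle term can be absorbed by changing $C$ and $r$. Otherwise $\beta_\varphi\ge1-2^n\alpha>\frac12$, and the bound is trivial. □

# CHAPTER IV
# Classification with Mislabeled Training Samples

## 4.1 Introduction and Summary.

In Kinderman's problem $C(\Omega)$, a population $\pi_0$ has distribution $G$ or $H$, where $(G,H)\in\Omega$ is unknown. An *$(m,n)$-rule* decides which, using $m$ observations from $\pi_0$ and $n$ from each of $G$ and $H$. We now replace the last two samples by samples from $G'$ and $H'$.

The method is to turn a rule into a homogeneity test of very small level, apply Theorem 3.1, and recover a discriminant function from the resulting test.

## 4.2 Recovering a Discriminant Function.

For $g:\mathcal X\to[-1,1]$ and a unit $(X,A)$, put

$$\Gamma(g)=E\big[Ag(X)-g(X)^2/12\big].$$

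**Lemma 4.1.** Let $T\ge\frac12$ be a measurable function of $N$ units whose average over the $2^N$ sign vectors is at most 1 for every $x$. From $2N$ units one can construct a function $g$ such that, whatever their common law, for all $L,\delta>0$,

$$P\big[N\Gamma(g)<L/4-1-40\log(1/\delta)\big]\le2P[\log T<L]+\delta .$$

**Proof:** For $N<j\le2N$, let $T_j$ be the geometric mean of $T$ over the ordered $N$-tuples from the first $j$ units. It is symmetric, and its average over the signs is at most 1. For $J\subset\{1,\dots,j\}$, let $T_{j,J}$ be its average over the signs outside $J$.

Order $\{1,\dots,j\}$ at random, and let $J(i)$ be the set of predecessors of $i$. Let $r_i$ be the mean, over orderings, of $T_{j,J(i)\cup\{i\}}/T_{j,J(i)}$. This is positive and averages to 1 over $A_i$. Hence

$$r_i=1+A_i\,g_j(X_i;\text{ the other }j-1\text{ units}),$$

where $|g_j|<1$. By symmetry, $g_j$ does not depend on $i$ and is symmetric in the other units. Jensen's inequality and telescoping give

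$$\sum_{i\le j}\log r_i\ge\log T_j.\tag{4.1}$$

Now evaluate $g_j$ with units $1,\dots,j-1$ as the other units. Put $w_j=A_jg_j(X_j)$, $v_j=w_j-w_j^2/6$ and $\theta=1/20$. On $(-1,1)$ we have $e^x\le1+x+x^2$ and $\log(1+x)\le x-x^2/4$. Therefore

$$e^{-\theta v_j}\le1-\theta\log(1+w_j),\qquad e^{\theta v_j}\le1+\theta(w_j-w_j^2/12).$$

Let $\mathcal E_j$ be the $\sigma$-field of events invariant under permutations of the first $j$ units. By (4.1),

$$E[e^{-\theta v_j}|\mathcal E_j]\le\exp(-\theta j^{-1}\log T_j).$$

The variables $T_i$ for $i\ge j$ and $v_i$ for $i>j$ are $\mathcal E_j$-measurable. Put $\Lambda=\sum_jj^{-1}\log T_j$. Conditioning successively on $\mathcal E_{N+1},\mathcal E_{N+2},\dots$ gives

$$E\exp\Big\{\theta\Big(\Lambda-\sum v_j\Big)\Big\}\le1 .$$

Conditioning instead on the preceding units gives

$$E\exp\Big\{\theta\Big(\sum v_j-\sum\Gamma(g_j)\Big)\Big\}\le1 .$$

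Let $g=N^{-1}\sum g_j$. Since $\Gamma$ is concave, the Cauchy–Schwarz inequality yields $E\exp\{(\Lambda-N\Gamma(g))/40\}\le1$. Thus $N\Gamma(g)\ge\Lambda-40\log(1/\delta)$ except with probability $\delta$.

Finally, let $\bar p$ be the average over $j$ of the fraction of $N$-tuples from the first $j$ units for which $\log T<L$. Since $T\ge\frac12$, we have $\Lambda\ge L(1-\bar p)/2-1$. Markov's inequality gives $P[\bar p>\frac12]\le2P[\log T<L]$. □

## 4.3 Sample Sizes for Classification.

**Theorem 4.1.** For every $0<\delta<1$ there is a constant $K=K(\delta)$ with the following property. Suppose $C(\Omega)$ has an $(m,n)$-rule whose error probabilities are at most $\frac13$, and let $\epsilon<\frac12$. Then there is a rule using at most

$$Km\ \text{ observations from }\pi_0\quad\text{and}\quad\frac{K(m+n)}{(1-2\epsilon)^2}\ \text{ from each of }G',H',$$

whose error probabilities are at most $\delta$ for all $(G,H)\in\Omega$ and all $\epsilon_1,\epsilon_2\le\epsilon$.

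**Proof:** Enlarging $n$ if necessary, assume $n\ge m$. Put $\delta_1=\delta/200$ and $\eta=1-2\epsilon$. A majority vote over $R=R(\delta)$ repetitions gives an $(m_1,n_1)$-rule with errors at most $\delta_1$, where $m_1=Rm$ and $n_1=Rn$.

a) *Tests with correct labels.* Take $n'\ge8n_1$ correctly labeled units. Accept homogeneity if either label occurs fewer than $n'/4$ times. Otherwise select at random from each class a training sample of size $n_1$ and $b=\lfloor n'/(8m_1)\rfloor$ blocks of size $m_1$, all disjoint. Pair the blocks across the classes, and classify each block using the same training samples and the same auxiliary randomization. Reject if both blocks are classified correctly in at least $3b/4$ of the pairs.

Given the measurements and under fair labels, interchanging the blocks of any pair preserves the distribution of the selection. At most one of its two orientations is classified correctly. By Hoeffding's inequality, the conditional size is at most

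$$e^{-b/8}\le\exp\{-n'/(128m_1)\}.$$

On $\Omega$, each pair fails with probability at most $2\delta_1$. Markov's inequality shows that the test accepts with probability at most $8\delta_1+2e^{-n'/8}$.

b) *Tests with contaminated labels.* Let $Q$ be a large integer depending only on $\delta$. For each $j\ge0$ with $\eta_j=2^j\eta\le1$, put

$$n'_j=4^jQn_1,\qquad L_j=n'_j/(256m_1)\ge4^jQ/256 .$$

Apply Theorem 3.1 b), with $\eta_j$, to the test of part a) with $n'=n_j'$. The resulting tests $\psi_j$ all use $N=\lceil400Qn_1/\eta^2\rceil$ units and satisfy $\bar\psi_j\le e^{-2L_j}$. For large $Q$, we have $\beta_{\psi_j}\le19\delta_1$ on $\Omega$ whenever $\zeta\ge\eta_j$.

For large $Q$, the function

$$T=\tfrac12+\sum_je^{L_j}\psi_j$$

also satisfies the hypothesis of Lemma 4.1. Let $g$ be the function given by that lemma. It is constructed without knowledge of the rates.

For the index $j$ with $\eta_j\le\zeta<2\eta_j$,

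$$P[\log T<L_j-1]\le P[\psi_j<\tfrac12]\le38\delta_1 .$$

Hence, for large $Q$, we have $N\Gamma(g)\ge L_j/8$ except with probability $77\delta_1<\delta/2$. Since $N\le800n_j'/\eta_j^2$, this implies

$$\Gamma(g)\ge c_0\zeta^2/m_1,\qquad c_0=10^{-7}.\tag{4.2}$$

c) *The rule.* Fix $g$ satisfying (4.2). Put

$$F'=(G'+H')/2=q_+G+q_-H,\qquad \Delta=E_Gg-E_Hg,\qquad \sigma^2=E_{F'}g^2 .$$

Then (4.2) reads $\zeta\Delta/2\ge\sigma^2/12+c_0\zeta^2/m_1$. Thus $\Delta>0$, and the inequality of the arithmetic and geometric means gives $\sigma^2\le m_1\Delta^2/c_0$.

Since $\epsilon_1,\epsilon_2<\frac12$, both $q_+$ and $q_-$ are at least $\frac14$. Consequently

$$E_Gg-E_{F'}g\ge\Delta/4,\qquad E_{F'}g-E_Hg\ge\Delta/4,\qquad E_Gg^2,\ E_Hg^2\le4\sigma^2 .$$

Decide in favor of $G$ if the mean of $g$ over $m'$ observations from $\pi_0$ exceeds its mean over $m'$ fresh contaminated units. By Chebyshev's inequality, either error has probability at most $80m_1/(c_0m')$. This is at most $\delta/2$ for $m'=\lceil160m_1/(c_0\delta)\rceil$.

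The rule uses $2N+m'$ contaminated units. They can be formed by coin tossing from samples of that size from $G'$ and $H'$. □

**Remark.** The order of the training size cannot be improved. Let $G$ and $H$ put mass $1-1/n$ at 0 and the remaining mass at 1 and 2 respectively, and let $\Omega=\{(G,H),(H,G)\}$. An $(n,n)$-rule which matches nonzero values, and guesses when it cannot, has errors below $\frac13$.

Now take $\epsilon_1=\epsilon_2=\epsilon\ge\frac14$ and training samples of size $N$. Interchanging the two training populations reverses the correct decision, but changes the law of the data by a divergence of only $O(N(1-2\epsilon)^2/n)$. Thus $N$ must be at least of order $n/(1-2\epsilon)^2$, however many observations are taken from $\pi_0$.

## 4.4 Discussion.

The results assume that a labeling error is independent of the measurement, given the true label. The tests are obtained from the minimax theorem, and no claim is made that they can be computed quickly.

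The constants in Theorems 2.1, 2.2 and 3.1 a) are exact. They refer to sampling in which the true labels are drawn at random, and Theorem 2.2 requires a known rate. The constants in Theorems 3.1 b) and 4.1 have not been optimized, and the exact worst-case efficiency for classification remains open.
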